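# The Cost of Privately Estimating Monotone Statistics with Short Witnesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown, Linder, Majid and Singhal showed that a black-box monotone statistic can be estimated privately from $t$ times fewer samples than subsample-and-aggregate uses, at a price of $e^{\Theta(t)}$ queries. We determine the price when the value of the statistic on every dataset is already attained on a *witness* of at most $w$ points. Let $N$ be the non-private and $n\ge 8N$ the private sample size, and suppose $\mathrm{poly}(t,\log n)\le w\le N$. For $(\varepsilon,\delta)$-privacy with $\varepsilon\le1$ and $\delta\le\varepsilon^2/4$, and with $\delta$ and the failure probability at least inverse polynomial, the optimal query complexity is
$$\exp\Big(\Theta\Big(t\cdot\frac{\log w}{\log N}\Big)\Big)$$
up to factors polynomial in $n$. In this range their tradeoff remains optimal for witnesses of size $N^{0.01}$, and shorter witnesses improve the exponent by a factor of order exactly $\log N/\log w$. The lower bound holds for adaptive mechanisms and one-bit statistics. It gives an unconditional exponential separation between the query complexities of private and robust estimation.

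## 1 Introduction

Suppose that a curator has query access to a statistic $f$ that is accurate on $N$ samples, and wants to release its value under differential privacy (DP) [DMNS06]. Privacy blurs the difference between datasets that differ in fewer than about $k=\frac1\varepsilon\log\frac1\delta$ points. Subsample-and-aggregate [NRS07] deals with this by evaluating $f$ on $k$ disjoint blocks, which takes $Nk$ samples.

Brown, Linder, Majid and Singhal [BLMS26] studied *monotone* statistics, which never decrease when a point is added. They gave a mechanism that uses $n\approx Nk/t$ samples and $e^{O(t)}$ queries, up to polynomial factors, and proved that $e^{\Omega(t)}$ queries are necessary. Steinke and Steinke [SS25] had found a similar query tradeoff for arbitrary statistics.

The hard statistics of [BLMS26] vanish on every set of fewer than $N$ points. Many monotone statistics are determined by far fewer. The diameter of a point set is attained on two points, and a maximum over a $w$-way self-join is attained on $w$ records. By Helly's theorem, the minimax value of convex losses in $d$ variables is attained on $d+1$ of them.

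Monotonicity makes such witnesses easy to find by binary search. One can then collect $k+1$ disjoint witnesses, which prove that the answer is not an artifact of any $k$ points. The lower bounds of [BLMS26, SS25] rest on the difficulty of establishing exactly this, so they leave open whether short witnesses remove the exponential cost.

We show that the cost remains exponential, and we find the exponent up to a constant factor (Table 1).

**Table 1.** Query complexity with $n=Nk/t$ samples, where $\lambda=\log N/\log w$. Polynomial factors are suppressed in the first three rows. The third row needs the conditions in Section 1.1, and the fourth needs $n\ge N+(w+1)k$.

| Statistics | Requirement | Source | Upper bound | Lower bound |
|---|---|---|---|---|
| monotone | private | [BLMS26] | $e^{O(t)}$ | $e^{\Omega(t)}$ |
| witness size $w$ | private | implied by [BLMS26] | $e^{O(t)}$ | $e^{\Omega(tw/N)}$ |
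| witness size $w$ | private | this work | $e^{O(t/\lambda)}$ | $e^{\Omega(t/\lambda)}$ |
| witness size $w$ | robust to $k$ corruptions | Proposition 4.1 | $O(kw\log n)$ | |

### 1.1 Our results

**Definition 1.1.** A monotone function $f$ has *witness size $w$* if every finite set $S$ contains a set $W$ with $|W|\le w$ and $f(W)=f(S)$. We write $\mathcal F_w$ for the class of such functions with range $\{0,\dots,\kappa-1\}$.

Throughout the paper, $\varepsilon\in(0,1]$, $0\le\delta\le\varepsilon^2/4$, $\beta\in(0,1/4]$, $\kappa\ge2$ and $2\le w\le N\le n$. We put
$$K=\min\Big\{\frac\kappa\beta,\frac1\delta\Big\},\qquad k=\frac{\log K}{\varepsilon},\qquad t=\frac{kN}{n},\qquad \lambda=\frac{\log N}{\log w}.$$
Thus $t$ is the factor saved over subsample-and-aggregate.

We use the *weak accuracy* requirement of [BLMS26]. It says that if $f$ equals $\nu$ on every set of at least $N$ points from the population, then the mechanism outputs $\nu$ with probability at least $1-\beta$ (Definition 2.1). Below, $C$ is a sufficiently large absolute constant.

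#### 1.1.1 The optimal exponent

Short witnesses allow a better tradeoff than the one available for general monotone statistics.

**Theorem 1.2** (Informal version of Theorem 3.3). *Let $\delta>0$, $n\ge8N$ and $w\ge C(t+\log\frac n{\beta\delta})$. There is a mechanism that is $(\varepsilon,\delta)$-DP and weakly accurate for all $f\in\mathcal F_w$, with query complexity and running time $e^{O(t/\lambda)}\,\mathrm{poly}(n)$.*

Our main result is that the exponent cannot be improved further.

**Theorem 1.3** (Informal version of Theorem 5.1). *Let $w\ge(t+\log n)^C$ and $t/\lambda\ge C\log(\lambda K)$. Every mechanism that is $(\varepsilon,\delta)$-DP and weakly accurate for all $f\in\mathcal F_w$ has query complexity $e^{\Omega(t/\lambda)}$.*

Suppose that $n\ge 8N$, $w\ge(t+\log n)^C$ and $\beta,\delta\ge n^{-O(1)}$. Then the second condition of Theorem 1.3 excludes only cases in which Theorem 1.2 already gives a polynomial bound. In this range, polynomially many queries suffice exactly when $t=O(\lambda\log n)$, compared with $t=O(\log n)$ for general monotone statistics. For $w=N^{\Omega(1)}$, the exponent is still $\Theta(t)$.

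Some lower limit on $w$ is necessary in Theorem 1.3, because $(n+1)^w$ queries reveal $f$ on all subsets of the dataset. The theorem concerns black-box mechanisms for the whole class, and a particular statistic may be easier. Privacy in Theorem 1.2 relies on the promise that $f\in\mathcal F_w$.

#### 1.1.2 Application to privacy versus robustness

**Theorem 1.4** (Informal version of Corollary 4.2). *Fix $\alpha\in(0,1/2]$, and consider one-bit monotone statistics with witness size $N^\alpha$ and $n=8N$ samples. Estimation in the presence of $N^{1-\alpha}$ adversarial corruptions takes $O(n\log n)$ queries. For some constant $a\in(0,\alpha)$, private estimation with $\varepsilon=N^{-a}$ and $\delta\le\varepsilon^2/4$ takes $e^{\Omega(\alpha N^a)}$ queries.*

### 1.2 Our techniques

**Counting witnesses on a logarithmic scale.** The largest number of disjoint witnesses for the event $f\ge y$ has sensitivity one, but greedy search only approximates it within a factor $w$. We compare the greedy count with $\Theta(\lambda)$ widely separated levels. At each level we ask how many blocks of data must be deleted to destroy all subsamples that reach it, and we add up the answers.

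This multiplies the range of the score by $\Theta(\lambda)$. With high probability it leaves the sensitivity unchanged, because the true count concentrates under subsampling, so the subsamples disagree about at most one level.

**Query complexity lower bound.** A robust estimator exists, so comparing one clean dataset with one corrupted copy cannot give a lower bound. We apply group privacy $L=\Theta(\lambda)$ times, each time across $O(k/L)$ points, and change the statistic undetectably between applications.

We split the data into classes $A_0,\dots,A_L$ of geometrically increasing size. On $A_{i-1}\cup A_i$ we place a random hypergraph $H_i$ whose edges all meet $A_{i-1}$. The statistic reports whether its input contains an edge. On its own, $H_i$ looks like a uniformly random hypergraph. It also masks $H_{i+1}$: with high probability, any query that contains an edge of $H_{i+1}$ contains an edge of $H_i$ too.

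Consequently, a mechanism querying $H_1\vee\dots\vee H_j$ sees only the odd layers. If we replace the few points of $A_0$, then $H_1$ disappears and the mechanism sees only the even layers. Each such switch exposes one new layer. After $L$ switches, the zero function has become a function that equals one on every set of $N$ points.

### 1.3 Related work

**Privately evaluating black-box functions.** Fang, Dong and Yi [FDY22] introduced the shifted inverse mechanism for monotone functions, and Linder, Raskhodnikova, Smith and Steinke [LRSS25] extended it to arbitrary functions. Afzali, Ashtiani and Smith [AAS26] treat vector-valued outputs. The works closest to ours are [SS25] and [BLMS26].

Our mechanism takes its hitting-number scores from [SS25] and its selection rule from [FDY22]. Using concentration to reduce the sensitivity of a sum is in the spirit of the average-of-quantiles mechanism of [BLMS26]. Our lower bound borrows two devices from [BLMS26]: a small hidden set that large queries cannot avoid, and a maximal answer on queries that contain unknown points. Hidden partitions in lower bounds for monotone oracles go back to Karp, Upfal and Wigderson [KUW88]. To our knowledge, the alternating layers and the dependence on $\log N/\log w$ are new.

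**Privacy and robustness.** Private estimators are robust [DL09, GH22], and this is used to transfer computational hardness from robust to private estimation [GH22, CDMM26]. General conversions in the other direction exist, but they are inefficient without further structure [HKMN23, AUZ23]. Theorem 1.4 shows that in the query model the inefficiency is unavoidable, even for one output bit.

**Finding witnesses.** Shrinking an input of a monotone function to a minimal certificate is a classical idea [Ang88]. For the binary search version that we use, see Gupta and Manoj [GM22].

## 2 Preliminaries

Logarithms are natural. As in [BLMS26, Section 6], a dataset is a set of $n$ distinct elements of $\mathbb N$, and two datasets are *neighbors* if they share $n-1$ elements. A mechanism $\mathcal M^f$ may query $f$ adaptively on any finite subsets of $\mathbb N$. It is $(\varepsilon,\delta)$-DP if
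$$\Pr[\mathcal M^f(Z)\in E]\le e^\varepsilon\Pr[\mathcal M^f(Z')\in E]+\delta$$
for all neighbors $Z,Z'$ and all events $E$. Our standing assumptions give $K\ge4$, $k\ge1$ and $\lambda\ge1$.

**Definition 2.1** (Weak accuracy). A mechanism $\mathcal M$ is *weakly accurate* for $f$ if the following holds. Let $V$ be a finite set with $|V|\ge n$ such that $f$ takes the same value $\nu$ on all subsets of $V$ of size at least $N$. Then $\Pr[\mathcal M^f(Z)=\nu]\ge1-\beta$, where $Z$ is a uniformly random $n$-subset of $V$.

After rounding the output, this is the requirement of [BLMS26] restricted to uniform distributions. Our lower bound uses it only for $|V|=2^n$, where sampling with and without replacement are essentially the same.

**Fact 2.2** (Group privacy). *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $Z,Z'$ differ in at most $d$ points, then*
$$\Pr[\mathcal M(Z)\in E]+\delta/\varepsilon\le e^{\varepsilon d}\big(\Pr[\mathcal M(Z')\in E]+\delta/\varepsilon\big).$$

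This follows by induction from $1+\varepsilon\le e^\varepsilon$.

**Fact 2.3** (Standard mechanisms). *If every score changes by at most one between two inputs, then sampling $y$ with probability proportional to $e^{\varepsilon\,\mathrm{score}(y)/2}$ gives $(\varepsilon,0)$-indistinguishable outputs [MT07]. If a real number changes by at most one, then adding noise with density proportional to $e^{-\varepsilon|x|}$ on $|x|\le1+\frac1\varepsilon\log\frac2\delta$ gives $(\varepsilon,\delta/2)$-indistinguishable outputs.*

**Fact 2.4** (Self-bounding functions [MR06]). *Let $\Phi$ be a nonnegative function on the subsets of a finite set. Suppose that $0\le\Phi(S)-\Phi(S\setminus\{z\})\le1$ and $\sum_{z\in S}(\Phi(S)-\Phi(S\setminus\{z\}))\le w\Phi(S)$ for all $S$ and $z$. If $S$ contains each point independently and $\mu=\mathbb E\,\Phi(S)$, then for all $x>0$,*
$$\Pr[|\Phi(S)-\mu|\ge x]\le2\exp\Big(-\frac{x^2}{2w(\mu+x)}\Big).$$

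For a binomial variable $Y$ with mean $\mu$, we use the Chernoff bounds $\Pr[Y\le(1-x)\mu]\le e^{-x^2\mu/2}$ and $\Pr[Y\ge2\mu']\le e^{-\mu'/3}$ for $\mu'\ge\mu$.

## 3 Privately evaluating functions with short witnesses

We first describe a non-private peeling procedure, and then build a low-sensitivity score from it.

### 3.1 Peeling witnesses

**Lemma 3.1** (Witness-finder). *Given $f\in\mathcal F_w$ and a set $Y$ of at most $n$ points, a deterministic algorithm finds $W\subseteq Y$ with $|W|\le w$ and $f(W)=f(Y)$ in $O(w\log n)$ queries.*

*Proof.* Start with $W=\emptyset$ and a sorted list of $Y$. By binary search, find the shortest prefix $\Pi$ of the list with $f(W\cup\Pi)=f(Y)$. If $\Pi$ is empty, stop. Otherwise move its last element into $W$, replace the list by the rest of $\Pi$, and repeat.

By monotonicity and the minimality of each prefix, deleting any element of the final $W$ lowers its value. Since $W$ contains a witness of size at most $w$, we have $|W|\le w$. Hence there are at most $w+1$ searches. ∎

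To *peel* a set $S$, put $Y_1=S$ and $Y_{i+1}=Y_i\setminus W_i$, where $W_i$ is the witness found for $Y_i$. The values $f(Y_i)$ are nonincreasing. For $y>f(\emptyset)$, let $c_y(S)$ be the number of indices $i$ with $f(Y_i)\ge y$. Let $\Phi_y(S)$ be the largest number of pairwise disjoint subsets of $S$ on which $f\ge y$.

**Lemma 3.2.** *For $y>f(\emptyset)$, we have $c_y\le\Phi_y\le w\,c_y$, and $\Phi_y$ satisfies the hypotheses of Fact 2.4.*

*Proof.* Write $c=c_y(S)$. The sets $W_1,\dots,W_c$ are disjoint and nonempty, and $f\ge y$ on each. Since $f(Y_{c+1})<y$, every subset of $S$ with $f\ge y$ meets their union, which has at most $wc$ points. This gives both inequalities.

Deleting a point lowers $\Phi_y$ by zero or one. Fix an optimal family consisting of sets of size at most $w$. Only the at most $w\Phi_y(S)$ points of this family can lower $\Phi_y$ when deleted. ∎

### 3.2 Sum-of-levels

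**Theorem 3.3** (Sum-of-levels). *Let $\delta>0$, $n\ge8N$ and $C(t+\log\frac n{\beta\delta})\le w\le N$. There is a mechanism $\mathcal M$ with the following properties for all $f\in\mathcal F_w$ and all datasets $Z$.*

1. *$\mathcal M^f$ is $(\varepsilon,\delta)$-DP.*
2. *It makes $e^{O(t/\lambda)}\cdot O(n\log n)$ queries, all on subsets of $Z$. With unit-cost queries and arithmetic, it runs in time $e^{O(t/\lambda)}\,\mathrm{poly}(n)$.*
3. *If $f=\nu$ on all subsets of $Z$ of size at least $N$, it outputs $\nu$ with probability at least $1-\beta$.*
4. *If $K=\kappa/\beta$, then with probability at least $1-\beta$,*
$$\min_{S\subseteq Z,\ |S|\ge N}f(S)\le\mathcal M^f(Z)\le f(Z).$$

*Proof.* For a family $\mathcal J$ of sets, let $\mathrm{hit}(\mathcal J)$ be the least size of a set that meets all its members.

> **Algorithm 1** (sum-of-levels)
>
> **Input:** a dataset $Z$ and query access to $f\in\mathcal F_w$.
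>
> 1. Set $B=w^3$, $L=\max\{1,\lfloor\lambda/3\rfloor\}$, $g=\lfloor n/(8N)\rfloor$, $r=\lceil320t/L\rceil$ and $D=gL(r+1)$.
> 2. Send each point to an independent uniform cell of $[g]\times[2r]$. For $i\in[g]$ and each $r$-subset $J\subseteq[2r]$, let $S_{i,J}$ be the set of points in the cells $\{i\}\times J$.
> 3. Peel each $S_{i,J}$ and record $v_\ell(S_{i,J})=f(Y_{B^\ell})$ for $\ell=0,\dots,L-1$.
> 4. For $0\le y\le\kappa$, let $G_y=\sum_{i,\ell}\mathrm{hit}\big(\{J:v_\ell(S_{i,J})\ge y\}\big)$. For $y<\kappa$, let $\mathrm{score}(y)=\min\{G_y,\,D-G_{y+1}\}$.
> 5. If $K=\kappa/\beta$, output $y$ with probability proportional to $e^{\varepsilon\,\mathrm{score}(y)/2}$.
> 6. Otherwise, add the noise of Fact 2.3 to the largest score. Output the least maximizer if the result exceeds $3D/4$, and output $0$ if it does not.

The family of all $r$-subsets of $[2r]$ has hitting number $r+1$. Thus $G_y$ is nonincreasing, with $G_0=D$ and $G_\kappa=0$. It follows that some score is at least $D/2$, and that at most one score exceeds $D/2$. Since $g\ge n/(16N)$, we also have $D\ge20k$.

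Fix neighbors $Z,Z'$. Couple the two runs so that common points go to the same cells and the two remaining points share a cell. Primes denote quantities computed from $Z'$.

**Claim 3.4** (Stability of the sum). *With probability at least $1-\delta/2$, we have $|G_y-G'_y|\le1$ for all $y$.*

*Proof.* If $y\le f(\emptyset)$, then $G_y=G'_y=D$. So consider $y>f(\emptyset)$.

Each $S_{i,J}$ contains each point of $Z$ independently with probability $1/(2g)$. Hence $\mu_y=\mathbb E\,\Phi_y(S_{i,J})$ does not depend on $(i,J)$. Apply Fact 2.4 with $x=\mu_y/2+B/5$. Since $\mu_y+x\le3x$, the failure probability is at most $2e^{-x/(6w)}\le2e^{-w^2/30}$.

The function $f$ takes at most $(n+1)^w$ values on subsets of $Z$, so at most that many distinct nonzero functions $\Phi_y$ arise. A union bound over these functions and over $(i,J)$ gives failure probability at most $2n4^r(n+1)^we^{-w^2/30}$. By the hypothesis on $w$, this is at most $\delta/2$. Assume that no failure occurs.

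Replacing one point changes $\Phi_y$ by at most one. So all values $\Phi_y(S_{i,J})$ and $\Phi_y(S'_{i,J})$ lie strictly between $\mu_y/2-B/4$ and $3\mu_y/2+B/4$. Let $c_-$ and $c_+$ be the least and greatest values of $c_y$ on these sets. Lemma 3.2 gives
$$c_+<3w\,c_-+B\le B(c_-+1).$$

Now $v_\ell(S)\ge y$ holds exactly when $c_y(S)\ge B^\ell$. If $B^\ell\le c_-$, all families at level $\ell$ are full in both runs. If $B^\ell>c_+$, they are all empty. Any other level satisfies $c_-+1\le B^\ell<B(c_-+1)$, so there is at most one such level.

Let $(i,j)$ be the cell of the replaced point. At the remaining level, only the family with index $i$ can differ between the runs. Its two versions have the same members that avoid $j$. If those members have hitting number $h$, then both versions have hitting number $h$ or $h+1$. ∎

**Privacy.** Fix a cell assignment for which Claim 3.4 holds. Every score then changes by at most one, so Fact 2.3 covers Step 5.

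In Step 6 the noise has magnitude at most $3k<D/4-1$. The test can therefore pass only if the largest score exceeds $D/2+1$, in which case both runs have the same unique maximizer. So either both runs output $0$, or both apply the same function to the noisy largest score. In both cases the outputs are $(\varepsilon,\delta/2)$-indistinguishable. Averaging over cell assignments adds at most $\delta/2$.

**Accuracy.** Each $S_{i,J}$ has expected size at least $4N$. Except with probability $n4^re^{-N/2}\le\beta/2$, they all have size at least $2N$. Peeling removes at most $w(B^{L-1}-1)\le N$ points. Every recorded value is then the value of $f$ on a set of at least $N$ points of $Z$.

If $\mathrm{score}(y)>0$, then some recorded value is at least $y$ and some recorded value is at most $y$. Step 5 outputs a value of score zero with probability at most $\kappa e^{-\varepsilon D/4}\le\beta/2$. This proves item 4, and also item 3 when $K=\kappa/\beta$. In the other case, the hypothesis of item 3 gives $\mathrm{score}(\nu)=D$, and Step 6 outputs $\nu$.

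**Runtime.** At most $g4^r$ sets are peeled, each for at most $B^{L-1}\le N/w$ rounds. By Lemma 3.1 this takes $O(4^rn\log n)$ queries, and $r=O(1+t/\lambda)$ because $L\ge\lambda/6$. Each hitting number can be found by exhaustive search in time $e^{O(r)}$. Finally, $G_y$ changes only at recorded values, so the scores are constant on each of $e^{O(r)}\,\mathrm{poly}(n)$ intervals. ∎

## 4 Application to privacy versus robustness

Peeling alone already gives a robust estimator.

**Proposition 4.1** (Robust estimation). *Let $\tau\ge1$ and $n\ge N+(w+1)\tau$. There is a deterministic algorithm that makes $O(\tau w\log n)$ queries and has the following guarantee for all $f\in\mathcal F_w$. If its input $Z'$ differs from a dataset $Z$ in at most $\tau$ points, then its output lies between $\min_{S\subseteq Z,|S|\ge N}f(S)$ and $f(Z)$.*

*Proof.* Peel $Z'$ and output $f(Y_{\tau+1})$. The set $Y_{\tau+1}$ contains at least $n-\tau-w\tau\ge N$ points of $Z$, which gives the lower bound. If $f(Y_{\tau+1})>f(Z)$, then each of the disjoint sets $W_1,\dots,W_{\tau+1}$ contains a point outside $Z$. This is impossible. ∎

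**Corollary 4.2.** *For every $\alpha\in(0,1/2]$ there is $a\in(0,\alpha)$ such that the following holds for all large $N$. Let $n=8N$, $w=\lfloor N^\alpha\rfloor$, $\kappa=2$, $\beta=1/4$, $\varepsilon=N^{-a}$ and $\delta\le\varepsilon^2/4$. Then $O(n\log n)$ queries suffice for the guarantee of Proposition 4.1 with $\tau=\lfloor N^{1-\alpha}\rfloor$. In contrast, every mechanism that is $(\varepsilon,\delta)$-DP and weakly accurate for all $f\in\mathcal F_w$ needs $e^{\Omega(\alpha N^a)}$ queries.*

*Proof.* The first statement is Proposition 4.1. For the second, take $a=\alpha/(2C)$. Then $t=\frac{\log8}{8}N^a$ and $\lambda=(1+o(1))/\alpha$, so Theorem 5.1 below applies. ∎

## 5 Query complexity lower bound for short witnesses

**Theorem 5.1** (Query complexity lower bound). *Let $(t+\log n)^C\le w\le N$ and $t/\lambda\ge C\log(\lambda K)$. Suppose that $\mathcal M^f$ is $(\varepsilon,\delta)$-DP and weakly accurate for all $f\in\mathcal F_w$. Then $\mathcal M^f(Z)$ makes $e^{\Omega(t/\lambda)}$ queries in expectation for some $f\in\mathcal F_w$ and some dataset $Z$.*

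Auxiliary parameters in this section are chosen independently of those in Section 3. We begin with the two random hypergraphs used in the proof.

A *hypergraph* on a set $P$ is a set of tuples in $P^w$, called edges. Repeated entries are allowed. We identify a hypergraph with the Boolean function that equals one on $S$ when some edge has all its entries in $S$. This function is monotone and has witness size $w$, as does any disjunction of such functions.

**Definition 5.2** (Uniform and planted hypergraphs). Fix positive integers $s$ and $m\le n$, and reals $\varphi\in(0,1)$ and $\zeta\in(0,1]$. Put
$$\Lambda=2n^2,\qquad\gamma=\Lambda m^{-w},\qquad u=e^{-2\zeta}\varphi m,\qquad\rho=u^{-s},$$
and assume that
$$w\ge6s/\varphi,\qquad u\ge1,\qquad\Lambda e^{-\zeta s}\le1/2.\tag{1}$$

- In the *uniform hypergraph* on $P$, each tuple is an edge independently with probability $\gamma$.
- The *planted hypergraph* on $P$ has a *core* $X\subseteq P$. If a tuple has at least $s$ entries in $X$, its *key* is the sequence of the first $s$ such entries. Each element of $X^s$ is declared *live* independently with probability $\rho$. Each tuple with a live key is then an edge independently with probability $\gamma/\rho$, and there are no other edges.

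These probabilities are valid, since $\rho\le1$ and
$$\gamma/\rho\le\Lambda(u/m)^s\le\Lambda e^{-\zeta s}\le1/2.\tag{2}$$

*Proof of Theorem 5.1.*

**Parameters.** Let $L$ be the least odd integer with $L\ge2\lambda$, so that $3\le L\le4\lambda$. Set
$$r=\lfloor10^{-6}t/L\rfloor,\qquad T=\lceil e^{2r}\rceil,\qquad s=\lceil20L(r+\log n)\rceil,$$
$$m_0=24r,\qquad b=\Big(\frac N{300m_0}\Big)^{1/L},\qquad\varphi=\frac1{b+1},\qquad m_i=\lceil e^{3/L}(b+1)m_{i-1}\rceil.$$
For large $C$ we have $r\ge1$ and $r=\Theta(t/\lambda)$. Suppose, for a contradiction, that the expected number of queries is at most $e^r$ for all $f\in\mathcal F_w$ and all $Z$.

Since $300m_0\le t\le\sqrt N$, we have $w^{1/8}\le b\le\sqrt w$. Also $L=O(\log n)$ and $s=O(t+\log^2n)$. The hypothesis on $w$ therefore gives $b\ge L^2$ and $w\ge6s/\varphi$. Next, $m_i\le m_0(e^{3/L}(b+2))^i\le e^5m_0b^i$ for $i\le L$, so
$$m_1+\dots+m_L\le2e^5m_0b^L\le N.\tag{3}$$

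Layer $i\in[L]$ uses Definition 5.2 with $m=m_i$ and $\zeta=\zeta_i$, where $\zeta_1=1$ and $\zeta_i=1/L$ for $i\ge2$. Write $u_i$ for its value of $u$. From $\varphi m_i\ge e^{3/L}m_{i-1}$ and $m_1\ge L^2m_0$ we obtain
$$\zeta_i^2\varphi m_i\ge24r\quad(1\le i\le L),\qquad u_{i+1}\ge e^{1/L}m_i\quad(1\le i<L).\tag{4}$$
Moreover $u_1\ge e^{-2}m_0\ge1$ and $\Lambda e^{-s/L}\le1/2$. Thus (1) holds for every layer.

**Construction.** Assign the points of $[n]$ independently to classes $A_0,\dots,A_L$, choosing $A_i$ with probability proportional to $b^i$. Put $P_i=A_{i-1}\cup A_i$. Given the classes, independently draw a planted hypergraph $H_i$ on $P_i$ with core $A_{i-1}$, and a uniform hypergraph $U_i$ on $P_i$, for each $i\in[L]$. Define
$$\Gamma_j=U_j\vee U_{j-2}\vee U_{j-4}\vee\cdots,$$
where only positive indices appear. In particular, $\Gamma_0$ is the zero function.

The *view* of an algorithm consists of its coins, its queries and their answers. We use two lemmas, whose proofs are deferred. The first says that only alternate layers can be seen.

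**Lemma 5.3** (Alternation). *Let $j\in[L]$ and $i_0\in\{1,2\}$. Let $j'\in\{j-1,j\}$ have the same parity as $i_0$. For every algorithm making at most $T$ queries, its views on $\bigvee_{i=i_0}^jH_i$ and on $\Gamma_{j'}$ are at total variation distance $O(Le^{-r})$.*

The second extracts what we need from privacy and accuracy.

**Lemma 5.4** (From a mechanism to a test). *There is an algorithm that makes at most $T$ queries to a Boolean function $g$ on the subsets of $[n]$, and whose acceptance probability $a(g)$ has the following properties.*

1. *If $g,g'$ are monotone with witness size $w$ and agree on all sets disjoint from $D\subseteq[n]$, then*
$$a(g)+\delta/\varepsilon\le e^{\varepsilon|D|}\big(a(g')+\delta/\varepsilon+O(e^{-r})\big).$$
2. *$a(\Gamma_0)\le\beta/(\kappa-1)+O(e^{-r})$.*
3. *$\mathbb E\,a(\Gamma_L)\ge1-\beta-O(e^{-r})$.*

**The chain.** Let $d=600m_0n/N$. Since $\mathbb E|A_0|\le nb^{-L}=d/2$, we have $\Pr[|A_0|>d]\le e^{-d/6}\le e^{-r}$. The choice of $r$ also gives $dL\le k/10$.

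Every edge of $H_1$ meets $A_0$. Hence $\bigvee_{i=1}^jH_i$ and $\bigvee_{i=2}^jH_i$ agree on all sets disjoint from $A_0$. By Lemma 5.3, one of these two functions is indistinguishable from $\Gamma_j$ and the other from $\Gamma_{j-1}$. Item 1 of Lemma 5.4 applies in either direction. Writing $a_j=\mathbb E\,a(\Gamma_j)$, we get
$$a_j+\delta/\varepsilon\le e^{\varepsilon d}\big(a_{j-1}+\delta/\varepsilon+O(Le^{-r})\big)\qquad(1\le j\le L).$$
Iterating, and using items 2 and 3 together with $e^{\varepsilon dL}\le K^{1/10}$, yields
$$\frac34\le K^{1/10}\Big(\frac\beta{\kappa-1}+\frac\delta\varepsilon\Big)+O\big(K^{1/10}L^2e^{-r}\big).$$

We have $\frac\beta{\kappa-1}\le\min\{\frac14,\frac2K\}\le(2K)^{-1/2}$ and $\frac\delta\varepsilon\le\frac{\sqrt\delta}2\le\frac12K^{-1/2}$. As $K\ge4$, the first term on the right is at most $1.21\,K^{-2/5}<0.7$. Since $t/\lambda\ge C\log(\lambda K)$, the second term is less than $0.05$ when $C$ is large. This is a contradiction. ∎

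It remains to prove Lemmas 5.3 and 5.4. The main step is to show that a single planted hypergraph hides its core from adaptive queries.

**Lemma 5.5** (Hiding the core). *In the setting of Definition 5.2, let $|P|\le n$, and let $X$ contain each point of $P$ independently with probability $\varphi$. Consider an algorithm that knows $P$ but not $X$, and makes at most $T$ queries on subsets of $P$. Put*
$$\eta=Te^{-\zeta^2\varphi m/8}+4T^2\Lambda^2e^{-\zeta s/4}+e^{-n^2}.$$
*Its views on the planted and uniform hypergraphs are at total variation distance at most $\eta$. Moreover, on the planted hypergraph, the probability that some query of size at least $m$ is answered $0$ is at most $\eta$.*

### Proof of Lemma 5.5

We give the algorithm a stronger oracle and compare the likelihoods of its transcripts, as in the H-coefficient method [Pat08]. Fix the algorithm's coins. We may assume $|P|\ge m$, since extra points can be added without changing the distribution on the original ones.

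**A stronger oracle.** Give each tuple $e$ a mark $\xi_e$. In the uniform case, the marks are independent and uniform on $[0,1]$. In the planted case, tuples with a live key receive independent uniform marks in $[0,\rho]$, and all other tuples receive the mark $\infty$. In both cases, we can take the edges to be the tuples with $\xi_e\le\gamma$.

A *strong query* is a set $S\subseteq P$ with $|S|\ge m$. Its answer is
$$R(S)=\{e\in S^w:\xi_e\le\Lambda|S|^{-w}\}.$$
All these tuples are edges. When $|S|=m$, they are all the edges inside $S$.

To simulate an ordinary query of size at most $m$, pad it to size $m$ by a fixed rule, make a strong query, and read off the answer. To simulate a larger query, make it as a strong query and answer $1$. Unless some strong answer is empty, this simulation is correct and answers $1$ on every query of size at least $m$.

In the uniform case, the probability that any $R(S)$ is empty is at most $2^ne^{-\Lambda}\le e^{-n^2}$. Both conclusions therefore follow by coupling, once we show that the strong transcripts are at distance at most $\eta-e^{-n^2}$.

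**Comparing likelihoods.** Fix a transcript $\omega=(S_j,R_j)_j$ that has positive probability in the uniform case. Let $R=\bigcup_jR_j$, and put
$$\theta_e=\max\{\Lambda|S_j|^{-w}:e\in S_j^w\},\qquad\Theta=\sum_{e\notin R}\theta_e\le T\Lambda,$$
where an empty maximum is zero. Up to a null event, $\omega$ occurs exactly when $\xi_e>\theta_e$ for each $e\notin R$, and $\xi_e$ lies in a certain interval $I_e\subseteq[0,\gamma]$ for each $e\in R$. Its probability in the uniform case thus satisfies
$$p(\omega)\le e^{-\Theta}\prod_{e\in R}|I_e|.\tag{5}$$

Call a set $S$ *balanced* if $|S\cap X|\ge e^{-\zeta}\varphi|S|$. Call $(X,\omega)$ *good* if every $S_j$ is balanced and every tuple in $R$ has a key. Fix a good pair. Let $\mathcal K$ be the set of keys of the tuples in $R$, and let $p_X(\omega)$ be the probability of $\omega$ in the planted case with core $X$.

All keys in $\mathcal K$ are live with probability at least $\rho^{|R|}$. Given the live keys, the marks are independent, and a tuple $e\in R$ with a live key has $\xi_e\in I_e$ with probability $|I_e|/\rho$. Letting $\chi_e$ indicate that $e$ has a live key, we obtain
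$$p_X(\omega)\ge\prod_{e\in R}|I_e|\cdot\mathbb E\Big[\prod_{e\notin R}(1-\chi_e\theta_e/\rho)\ \Big|\ \mathcal K\text{ is live}\Big].\tag{6}$$

If a uniformly random tuple in $S_j^w$ has a key, that key is uniform on $(S_j\cap X)^s$. Balance gives $|S_j\cap X|\ge e^\zeta u$, so any fixed key has probability at most $\rho e^{-\zeta s}$. Summing over $j$, the tuples with a fixed key have total weight $\sum\theta_e\le T\Lambda\rho e^{-\zeta s}$. Keys outside $\mathcal K$ are still live with probability $\rho$ under the conditioning. Hence
$$\mathbb E\Big[\sum_{e\notin R}\chi_e\theta_e/\rho\ \Big|\ \mathcal K\text{ is live}\Big]\le\Theta+|R|\,T\Lambda e^{-\zeta s}.$$

By (2), we have $\theta_e/\rho\le\gamma/\rho\le1/2$. Also $1-x\ge e^{-x(1+x)}$ for $x\in[0,1/2]$. By Jensen's inequality, the expectation in (6) is therefore at least
$$\exp\big(-(1+\gamma/\rho)(\Theta+|R|\,T\Lambda e^{-\zeta s})\big).$$
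Combining this with (2) and (5), every good pair satisfies
$$\frac{p_X(\omega)}{p(\omega)}\ge1-T\Lambda^2e^{-\zeta s}-2|R|\,T\Lambda e^{-\zeta s}.\tag{7}$$

**Averaging.** Draw $\omega$ from the uniform case, and draw $X$ independently. By convexity, the distance between the two transcript distributions is at most $\mathbb E\big[(1-p_X(\omega)/p(\omega))_+\big]$.

By the Chernoff bound and $1-e^{-\zeta}\ge\zeta/2$, some query is unbalanced with probability at most $Te^{-\zeta^2\varphi m/8}$.

Given the history before step $j$, the mark of a tuple that has not yet been returned is uniform on an interval with right endpoint $1$. Such a tuple in $S_j^w$ is therefore returned at step $j$ with probability at most $\Lambda|S_j|^{-w}$. This gives $\mathbb E|R|\le T\Lambda$.

If $S_j$ is balanced, the number of entries in $X$ of a uniform tuple in $S_j^w$ is binomial with mean at least $w\varphi/e\ge2s$. So at most an $e^{-s/4}$ fraction of these tuples lack a key. By the preceding paragraph, the probability that all queries are balanced but some tuple in $R$ lacks a key is at most $T\Lambda e^{-s/4}$.

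Together with (7), these estimates bound the distance by
$$Te^{-\zeta^2\varphi m/8}+T\Lambda e^{-s/4}+T\Lambda^2e^{-\zeta s}+2T^2\Lambda^2e^{-\zeta s}\le\eta-e^{-n^2}.\qquad∎$$

### Proof of Lemma 5.3

By (4), the choice of $s$ and $T$, and $r\le n$, Lemma 5.5 holds for every layer with $\eta=O(e^{-r})$.

We process $i=i_0,i_0+2,\dots,j'$ in this order. Step $i$ replaces $F\vee H_i\vee H_{i+1}$ by $F\vee U_i$, where
$$F=(U_{i_0}\vee U_{i_0+2}\vee\dots\vee U_{i-2})\vee(H_{i+2}\vee H_{i+3}\vee\dots\vee H_j).$$
The term $H_{i+1}$ is omitted when $i=j$. These steps transform $\bigvee_{i=i_0}^jH_i$ into $\Gamma_{j'}$, so it suffices to show that each changes the view by $O(e^{-r})$.

The function $F$ involves neither $A_{i-1}$ nor $A_i$. Condition on $F$ and on all classes except these two. This determines $P_i$, and each point of $P_i$ then lies in $A_{i-1}$ independently with probability $1/(b+1)=\varphi$.

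Run the algorithm on $F\vee H_i$. A query $S$ can be answered with one query to $H_i$ on $S\cap P_i$. By Lemma 5.5, the view is within $\eta$ of the view on $F\vee U_i$.

We now show that, with high probability, adding $H_{i+1}$ changes no answer in this run. There are two kinds of queries.

- **Queries with $|S\cap P_i|\ge m_i$.** By Lemma 5.5, all of these already have $H_i(S)=1$, except with probability $\eta$.
- **Queries with $|S\cap P_i|<m_i$.** The core of $H_{i+1}$ is $A_i\subseteq P_i$, so such a query contains at most $m_i^s$ of its possible keys. Given the classes, the run is independent of which of these keys are live. By (4), the query contains a live key with probability at most $(m_i/u_{i+1})^s\le e^{-s/L}$. Without a live key, $H_{i+1}(S)=0$.

Thus the runs on $F\vee H_i$ and $F\vee H_i\vee H_{i+1}$ coincide except with probability $\eta+Te^{-s/L}$. The step changes the view by at most $2\eta+Te^{-s/L}=O(e^{-r})$. ∎

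### Proof of Lemma 5.4

**The test.** Let $v=2^n$, and choose an integer $M$ with $Tv/(M-n)\le e^{-r}$ and $M>v$. The test draws a uniformly random injection $\sigma:[v]\to[M]$ and a uniform $y\in\{1,\dots,\kappa-1\}$. It runs $\mathcal M$ on $Z=\sigma([n])$. A query $S\subseteq Z$ is answered by $y\cdot g(\sigma^{-1}(S))$, and every other query by $\kappa-1$. The test accepts if $\mathcal M$ makes at most $T$ queries and outputs $y$.

For a monotone Boolean function $G$ on the subsets of $[v]$ with witness size $w$, define
$$f_G(S)=\begin{cases}y\cdot G(\sigma^{-1}(S))&\text{if }S\subseteq V:=\sigma([v]),\\ \kappa-1&\text{otherwise.}\end{cases}$$
Then $f_G\in\mathcal F_w$, since a single point outside $V$ is a witness in the second case. If $G$ restricts to $g$ on $[n]$, we claim that
$$\big|\Pr[\mathcal M^{f_G}(Z)=y]-a(g)\big|\le2e^{-r}.\tag{8}$$

The test gives an answer different from $f_G$ only if the least point of $S\setminus Z$ belongs to $V$. Its run depends on $\sigma$ only through the restriction to $[n]$, so this has probability at most $v/(M-n)$ per query. Otherwise the two runs agree, unless the real run makes more than $T$ queries. By Markov's inequality, that has probability at most $e^r/T\le e^{-r}$. This proves (8). By symmetry, (8) also holds with any other ordered $n$-subset of $[v]$ in place of $[n]$.

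**Item 1.** Let $I\subseteq[v]$ be obtained from $[n]$ by replacing the points of $D$ with new points, and identify $I$ with $[n]$ accordingly. Put
$$G(S)=g(S\cap[n])\vee g'(S\cap I).$$
The functions $g,g'$ are monotone and agree on sets disjoint from $D$. Hence $G$ restricts to $g$ on $[n]$ and to $g'$ on $I$. For each fixed $\sigma$ and $y$, apply Fact 2.2 to $f_G$ and the datasets $\sigma([n])$ and $\sigma(I)$. Then average and use (8) on both sides.

**Item 2.** Take $G=0$. Then $f_G$ vanishes on all subsets of $V$ and does not depend on $y$. Given $V$, the dataset is a uniform $n$-subset of $V$. By weak accuracy, the output is nonzero with probability at most $\beta$. It is also independent of $y$, so it equals $y$ with probability at most $\beta/(\kappa-1)$. Now apply (8).

**Item 3.** Let $G$ be generated like $\Gamma_L$, with the same class and edge probabilities, but on the ground set $[v]$. Its restriction to $[n]$ is distributed as $\Gamma_L$. Its distribution is invariant under permutations of $[v]$. Therefore, given $y$, $V$ and $f_G$, the dataset is a uniform $n$-subset of $V$.

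For odd $i$, a fixed $m_i$-subset of $P_i$ contains no edge of $U_i$ with probability at most $e^{-\Lambda}$. Hence all such subsets, for all odd $i$, contain an edge except with probability
$$Lv^Ne^{-\Lambda}\le n2^{n^2}e^{-2n^2}\le e^{-r}.$$

Since $L$ is odd, the sets $P_1,P_3,\dots,P_L$ partition $[v]$. By (3), every set of at least $N$ points has at least $m_i$ points in $P_i$ for some odd $i$. So, except with probability $e^{-r}$, the function $f_G$ equals $y$ on every subset of $V$ of size at least $N$. Weak accuracy and (8) give $\mathbb E\,a(\Gamma_L)\ge1-\beta-3e^{-r}$. ∎

## References

- [AAS26] M. Afzali, H. Ashtiani and A. Smith. Private evaluation of high-dimensional functions. arXiv:2610.24477, 2026.
- [Ang88] D. Angluin. Queries and concept learning. *Machine Learning*, 1988.
- [AUZ23] H. Asi, J. Ullman and L. Zakynthinou. From robustness to privacy and back. ICML 2023.
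- [BLMS26] G. Brown, E. Linder, M. Majid and V. Singhal. Privately estimating monotone statistics in polynomial time. arXiv:2605.27912, 2026.
- [CDMM26] S. Chen, J. Ding, M. Majid and W. McKelvie. Computation-utility-privacy tradeoffs in Bayesian estimation. arXiv:2603.18254, 2026.
- [DL09] C. Dwork and J. Lei. Differential privacy and robust statistics. STOC 2009.
- [DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.
- [FDY22] J. Fang, W. Dong and K. Yi. Shifted inverse: a general mechanism for monotonic functions under user differential privacy. CCS 2022.
- [GH22] K. Georgiev and S. B. Hopkins. Privacy induces robustness: information-computation gaps and sparse mean estimation. NeurIPS 2022.
- [GM22] M. Gupta and N. S. Manoj. An optimal algorithm for certifying monotone functions. arXiv:2204.01224, 2022.
- [HKMN23] S. B. Hopkins, G. Kamath, M. Majid and S. Narayanan. Robustness implies privacy in statistical estimation. STOC 2023.
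- [KUW88] R. M. Karp, E. Upfal and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 1988.
- [LRSS25] E. Linder, S. Raskhodnikova, A. Smith and T. Steinke. Privately evaluating untrusted black-box functions. STOC 2025; arXiv:2503.19268.
- [MR06] C. McDiarmid and B. Reed. Concentration for self-bounding functions and an inequality of Talagrand. *Random Structures & Algorithms*, 2006.
- [MT07] F. McSherry and K. Talwar. Mechanism design via differential privacy. FOCS 2007.
- [NRS07] K. Nissim, S. Raskhodnikova and A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.
- [Pat08] J. Patarin. The "coefficients H" technique. Selected Areas in Cryptography, 2008.
- [SS25] G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025; COLT 2026.
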